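# Strong-constraint 4D-var on long windows: a concave adjoint problem for quadratic parabolic models with subexponentially small data errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a chaotic model, the curvature of the 4D-var cost grows exponentially with the length $T$ of the assimilation window. We show that the accuracy needed to obtain its global minimizer from a convex problem grows only subexponentially. We consider parabolic equations with an energy-conserving quadratic nonlinearity, such as the Navier–Stokes equations. The observations satisfy the coercivity condition known from nudging, for which finitely many sensors suffice. Eliminating the state gives a concave maximization problem for one adjoint variable. Let the true state be a stationary process that is bounded in the domain of the elliptic operator. For almost every trajectory and every $\beta>0$, the concave problem yields the unique global 4D-var minimizer whenever the errors in the observations, the background and the model are at most $c_\beta e^{-\beta T}$. No hyperbolicity is assumed. The threshold is optimal in this class: no fixed sublinear function of $T$ can replace $\beta T$.

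**Keywords:** data assimilation, initial control, convex duality, Navier–Stokes equations, subadditive ergodic theorem

**MSC Classification:** 49N15, 49K20, 35Q30, 37H15, 93B07

## Novelty statement

For quadratic, energy-conserving models, bounded true states and observations that satisfy the nudging condition (5), this work contributes the following.

- We recover the global minimizer of strong-constraint 4D-var from a concave problem for the adjoint alone, provided the data error is at most $c\,\theta_T^3$. Here $\theta_T$ is the coercivity constant of a space-time elliptic form, and $c$ does not depend on $T$ (Theorem 3.6).
- We prove $\theta_T=e^{-o(T)}$ along almost every trajectory of a stationary true state, whatever its Lyapunov exponents (Theorem 4.2).
- We show that no rate in $o(T)$ holds for all such true states (Theorem 4.5).

## 1 Introduction

### 1.1 Problem statement and objective

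Strong-constraint 4D-var fits a model trajectory to observations $y^{(d)}$ and a background guess $y^{(b)}$ by adjusting the initial state. With an observation operator $C$ and a trust coefficient $\alpha>0$, the task is

$$
\begin{aligned}
&\text{minimize } J(y):=\frac12\int_0^T|Cy-y^{(d)}|^2\,dt+\frac\alpha2|y(0)-y^{(b)}|^2\\
&\text{subject to } y_t+\mathcal Ay+B(y,y)=f .
\end{aligned}\tag{1}
$$

Gräßle and Marquardt [1] study the linear, fully observed case $B=0$, $C=I$. They replace the usual forward and backward sweeps by a single elliptic problem for the adjoint, of second order in time and fourth order in space. They leave open how to include sparse observations and how the approach compares with classical methods.

This comparison matters most for chaotic models. If the largest Lyapunov exponent is $\lambda>0$, an initial error $\varepsilon$ grows to about $\varepsilon e^{\lambda T}$. Linearization at the background is then informative only for $T\lesssim\lambda^{-1}\log(1/\varepsilon)$. On longer windows, gradient methods meet many local minima [2, 3]. We ask whether an adjoint formulation is bound by the same horizon.

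Our first objective is to construct such a formulation for (1). We introduce a concave functional $\mathcal D$ of one space-time variable. Its maximizer gives the global minimizer of $J$ by an explicit formula, as long as the data error is small compared with a power of the coercivity constant $\theta_T$ of the elliptic form of [1], taken along the true trajectory. This requires an energy-conserving $B$, a bounded true state and the observation condition (5).

Our main objective is to determine how this threshold depends on $T$. For a stationary true state it is almost surely $e^{-o(T)}$. Hence the reformulation is valid up to a window length $T(\varepsilon)$ with

$$T(\varepsilon)/\log(1/\varepsilon)\to\infty\qquad(\varepsilon\to0).$$

With sufficiently many sensors, this covers every invariant measure on the attractor of the two-dimensional Navier–Stokes equations, at any viscosity.

### 1.2 Paper organization

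Section 2 fixes the assumptions. Section 3 derives the concave problem, proves its equivalence to (1) below the threshold and gives error estimates. Section 4 contains the long-window result, its optimality and examples.

### 1.3 Related work

Elliptic reformulations of linear parabolic optimality systems appear in [1, 4]. The difficulties of long windows are documented in [2, 3, 5], and long windows remain of practical interest [6]. Least squares shadowing [7] solves a boundary value problem of second order in time, whose good conditioning is explained by uniform hyperbolicity. Shadowing-based assimilation [8] and the gradual lengthening of the window in [3] are local methods. They do not certify a global minimum of $J$.

Our functional combines two existing ideas. One is Brenier's concave dual of the Euler equations [9], which was extended to the Navier–Stokes equations with prescribed base states in [10] and applied to necessary optimality conditions in [11]. The other is to add a multiple of the energy balance, as in the background method of Doering and Constantin [12]. It is also known that a small adjoint can certify global optimality [13] and that convex relaxations of a fixed estimation problem can stay exact under small noise [14]. The issue here is the dependence on $T$.

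Condition (5) is the one used for nudging [15]. Subexponential bounds along typical orbits are familiar from the multiplicative ergodic theorem [16]. We use a determinant argument instead, suggested by the Thouless formula [17], which needs no invariant splitting. We are not aware of an earlier global optimality result for strong-constraint 4D-var with a subexponential threshold.

## 2 Framework for the initial control problem

This section introduces the model, the true state and the two quantities that the results compare: the data error $\varepsilon$ and the constant $\theta_T$.

### 2.1 Notation and governing dynamics

Let $H$ be a real separable Hilbert space with norm $|\cdot|$. Let $A\ge I$ be self-adjoint, with $A^{-m}$ of trace class for some integer $m\ge1$. Put $V=D(A^{1/2})$ and $\|v\|=|A^{1/2}v|$. The inner product and the dual pairing are both written $\langle\cdot,\cdot\rangle$.

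**Assumption 2.1 (Model).** We have $\mathcal A=A+K$, where $K$ and $K^*$ are bounded from $V$ to $H$. The map $B:V\times V\to V^*$ is bilinear and symmetric, and

$$\langle B(v,v),v\rangle=0,\qquad|\langle B(v_1,v_2),v_3\rangle|\le b\|v_1\|\|v_2\|\|v_3\|,\tag{2}$$

$$|\langle B(v_1,v_2),v_3\rangle|\le b\,|Av_i|\,\|v_j\|\,|v_k|\quad\text{for every permutation }(i,j,k).\tag{3}$$

For the Navier–Stokes equations on a smooth bounded domain in two or three dimensions, these bounds follow from $H^1\subset L^6$, $H^2\subset L^\infty$ and the antisymmetry of the convection term. The Burgers, Kuramoto–Sivashinsky and Lorenz equations are also of this form.

Define $B^*(u,p)$ by $\langle B^*(u,p),v\rangle=\langle B(u,v),p\rangle$. Polarizing (2) gives

$$2\langle B(u,v),u\rangle=-\langle B(u,u),v\rangle,\qquad\text{that is,}\qquad 2B^*(u,u)=-B(u,u).\tag{4}$$

Throughout, $T\ge1$ and
$$W=H^1(0,T;H)\cap L^2(0,T;D(A))\subset C([0,T];V).$$
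We write $\|\cdot\|_0$ for the $L^2$-norm in time of $|\cdot|$, and

$$\|v\|_X=\sup_t\|v(t)\|+\|Av\|_0,\qquad [h]=\sup_{0\le\tau\le T-1}\|h\|_{L^2(\tau,\tau+1;H)},\qquad[v]_X=\sup_t\|v(t)\|+[Av].$$

### 2.2 Initial control problem

Let $C$ be a bounded operator from $H$ to a Hilbert space $Y$. The data are $f\in L^2(0,T;H)$, $y^{(d)}\in L^2(0,T;Y)$ and $y^{(b)}\in V$.

We minimize $J$ over all *admissible trajectories*. These are the functions $y\in L^2(0,T;V)$ that are weakly continuous in $H$, solve the state equation in $L^1(0,T;V^*)$ and satisfy

$$\mathcal E(y):=\tfrac12|y(T)|^2-\tfrac12|y(0)|^2+\int_0^T\langle\mathcal Ay-f,y\rangle\,dt\le0 .$$

This class contains all Leray–Hopf solutions. Solutions in $W$ have $\mathcal E(y)=0$.

**Assumption 2.2 (True state and observations).** The true state $y^\dagger\in W$ satisfies $|Ay^\dagger(t)|\le R$. For $L(t):=\mathcal A+2B(y^\dagger(t),\cdot)$ there are $\mu,\gamma>0$ such that

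$$\langle L(t)v,v\rangle+\mu|Cv|^2\ge\gamma\|v\|^2\qquad\text{for all }v\in V\text{ and all }t.\tag{5}$$

By (3), the operators $L(t)-A$ and $L(t)^*-A$ map $V$ to $H$ with norm at most some $R_1$ that depends only on $K$, $b$ and $R$. Young's inequality shows that (5) holds whenever
$$|v|^2\le(2R_1)^{-2}\|v\|^2+c_0|Cv|^2$$
for some $c_0$. Sufficiently many eigenmodes or cell averages therefore suffice, and their number does not depend on $T$.

We fix $0<\kappa\le\min\{\alpha/2,\,1/(2\mu)\}$. The symbol $\lesssim$ hides constants that depend only on $A,K,b,C,R,\mu,\gamma,\alpha,\kappa$. We call such constants *structural*.

Let $\xi=y^{(d)}-Cy^\dagger$ be the observation error and $g=y^\dagger_t+\mathcal Ay^\dagger+B(y^\dagger,y^\dagger)-f$ the model error. The *data error* is

$$\varepsilon:=[\xi]_*+[g]+\|y^{(b)}-y^\dagger(0)\|,\qquad[\xi]_*:=\inf_{\zeta\in W,\ \zeta(T)=0}\big([C^*\xi+\zeta_t]+[\zeta]_X\big).$$

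The choice $\zeta=0$ gives $[\xi]_*\lesssim\sup_t|\xi(t)|$. Other choices allow large errors that average out in time.

Finally, let $\theta_T$ be the largest number $\theta\le1$ such that

$$\theta\,\|p\|_0^2\le\|-p_t+L^*p\|_0^2+\tfrac1\alpha|p(0)|^2\qquad\text{for all }p\in W\text{ with }p(T)=0.\tag{6}$$

For $B=0$ and self-adjoint $\mathcal A$, the right-hand side is the quadratic form of the fourth-order problem in [1]. The backward energy estimate gives $\theta_T>0$. Extending $p$ by zero shows that $\theta_T$ is nonincreasing in $T$.

We need two standard parabolic estimates. If $v_t+Lv=h$, then testing with $Av$ gives
$$\tfrac{d}{dt}\|v\|^2+|Av|^2\le2|h|^2+2R_1^2\|v\|^2 .$$
Since $\|v\|^2\le|v||Av|$, it follows that

$$\|v\|_X\lesssim\|v(0)\|+\|h\|_0+\|v\|_0,\tag{7}$$

and likewise for the backward equation. Multiplying the differential inequality by $t-s$ and using the energy estimate shows that the propagator $\Phi(t,s)$ of $v_t+Lv=0$ satisfies

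$$\|\Phi(t,s)v\|\lesssim(t-s)^{-1/2}|v|,\qquad0<t-s\le1.\tag{8}$$

## 3 Data assimilation via a concave adjoint problem

Section 3.1 eliminates the state. Section 3.2 shows that nothing is lost if $\varepsilon$ is small compared with $\theta_T^3$. Section 3.3 treats approximate maximizers.

### 3.1 Reformulation of the control problem

For $w\in W$ define the symmetric operator $M(w):V\to V^*$ and the function $r(w)$, at each time, by

$$M(w)v=C^*Cv+\kappa(\mathcal A+\mathcal A^*)v-2B^*(v,w),\qquad r(w)=C^*y^{(d)}-w_t+\mathcal A^*w+\kappa f.$$

Consider the following three functions, which are quadratic in $v$ and affine in $w$:

$$
\begin{aligned}
\Lambda(t,v;w)&=\tfrac12\langle M(w)v,v\rangle-\langle r(w),v\rangle+\tfrac12|y^{(d)}|^2+\langle f,w\rangle,\\
\Lambda_0(v;w)&=\tfrac\alpha2|v-y^{(b)}|^2-\tfrac\kappa2|v|^2+\langle v,w(0)\rangle,\\
\Lambda_T(v;w)&=\tfrac\kappa2|v|^2-\langle v,w(T)\rangle .
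\end{aligned}
$$

The minimizer of $\Lambda_0$ is $U(w):=(\alpha y^{(b)}-w(0))/(\alpha-\kappa)$, and that of $\Lambda_T$ is $w(T)/\kappa$.

**Definition 3.1 (Concave adjoint problem).** Maximize over $w\in W$ the functional

$$\mathcal D(w):=\int_0^T\inf_{v\in V}\Lambda(t,v;w)\,dt+\min_{v\in H}\Lambda_0(v;w)+\min_{v\in H}\Lambda_T(v;w)\in[-\infty,\infty).$$

We call the reformulation *exact* if all of the following hold.

1. $J$ has exactly one minimizer $\hat y$ among the admissible trajectories, and $\hat y\in W$.
2. $\mathcal D$ has exactly one maximizer $\hat w$, and $\mathcal D(\hat w)=J(\hat y)$.
3. $M(\hat w)$ is coercive on $V$, and
$$\hat y=M(\hat w)^{-1}r(\hat w),\qquad\hat y(0)=U(\hat w),\qquad\hat y(T)=\hat w(T)/\kappa .$$

The functional $\mathcal D$ is concave because it is built from infima of affine functions. It does not involve $y^\dagger$. Where $M(w)$ is coercive, it equals, up to an additive constant,

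$$\int_0^T\Big(\langle f,w\rangle-\tfrac12\langle r(w),M(w)^{-1}r(w)\rangle\Big)dt-\frac{|\alpha y^{(b)}-w(0)|^2}{2(\alpha-\kappa)}-\frac{|w(T)|^2}{2\kappa}.$$

Its evaluation requires spatial elliptic solves but no integration of the model in time.

**Remark 3.2 (Linear case).** Let $B=0$, $C=I$ and formally $\kappa\to0$. Then $M=I$, the last term enforces $w(T)=0$, and the Euler–Lagrange equation of $\mathcal D$ is the fourth-order problem of [1]. For $\kappa>0$, the dissipation makes $M$ invertible on the unobserved components.

**Lemma 3.3 (Lower bound).** For every admissible $y$ and every $w\in W$,

$$\int_0^T\Lambda(t,y(t);w)\,dt+\Lambda_0(y(0);w)+\Lambda_T(y(T);w)=J(y)+\kappa\,\mathcal E(y).\tag{9}$$

Consequently,

$$J(y)-\mathcal D(w)\ge\tfrac{\alpha-\kappa}2|y(0)-U(w)|^2+\tfrac\kappa2|y(T)-w(T)/\kappa|^2.\tag{10}$$

*Proof.* The two sides of (9) differ by

$$\int_0^T\big(\langle w_t,y\rangle+\langle f-\mathcal Ay-B(y,y),w\rangle\big)dt+\langle y(0),w(0)\rangle-\langle y(T),w(T)\rangle .$$

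For $w\in C^1([0,T];D(A))$ this vanishes by the state equation. Such $w$ are dense in $W$, and the expression is continuous on $W$. For (10), use $\mathcal E(y)\le0$ and complete the squares in $\Lambda_0$ and $\Lambda_T$. ∎

The optimality system of (1) consists of the state equation together with

$$-p_t+\mathcal A^*p+2B^*(y,p)=C^*(Cy-y^{(d)}),\qquad p(T)=0,\qquad\alpha(y(0)-y^{(b)})+p(0)=0.\tag{11}$$

**Lemma 3.4 (Criterion for exactness).** Let $(\hat y,\hat p)\in W^2$ solve the optimality system and put $\hat w=\hat p+\kappa\hat y$. If $M(\hat w)$ is coercive on $V$, uniformly in time, then the reformulation is exact, with minimizer $\hat y$ and maximizer $\hat w$.

*Proof.* Let $w=p+\kappa\hat y$ with any $p\in W$. By (4) and the state equation,

$$M(w)\hat y-r(w)=C^*(C\hat y-y^{(d)})+p_t-\mathcal A^*p-2B^*(\hat y,p).\tag{12}$$

The gradient of $\Lambda_0$ at $\hat y(0)$ is $\alpha(\hat y(0)-y^{(b)})+p(0)$, and that of $\Lambda_T$ at $\hat y(T)$ is $-p(T)$. Thus $p$ satisfies (11) precisely when $\hat y(t)$, $\hat y(0)$ and $\hat y(T)$ are stationary points of $\Lambda$, $\Lambda_0$ and $\Lambda_T$.

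For $w=\hat w$ these three functions are strictly convex, so the stationary points are their unique minimizers. This gives the formulas in Definition 3.1, and (9) gives $\mathcal D(\hat w)=J(\hat y)$. By (10), both $\hat y$ and $\hat w$ are optimal.

If $y$ is another minimizer of $J$, then (9) forces $y(t)$ to minimize $\Lambda(t,\cdot;\hat w)$ for almost every $t$. Hence $y=\hat y$.

If $w$ is another maximizer of $\mathcal D$, then (9) forces $\hat y$ to minimize the three functions belonging to $w$. Hence $w-\kappa\hat y$ solves the same linear backward problem as $\hat p$. That problem has only one solution, by (3), $|A\hat y|\in L^2(0,T)$ and Gronwall's inequality. ∎

### 3.2 Existence and uniqueness of the maximizer

We solve the optimality system near $(y^\dagger,0)$. The estimates must depend on $T$ only through $\theta_T$.

**Lemma 3.5 (Linearized optimality system).** Under Assumptions 2.1 and 2.2, for $h_1,h_2\in L^2(0,T;H)$ and $a\in V$, the system

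$$e_t+Le=h_1,\qquad-p_t+L^*p-C^*Ce=h_2,\qquad\alpha e(0)+p(0)=a,\qquad p(T)=0\tag{13}$$

has a unique solution in $W^2$, and

$$[e]_X+[p]_X\lesssim\theta_T^{-3/2}\big([h_1]+[h_2]+\|a\|\big).$$

*Proof.* For existence, minimize the strictly convex and coercive functional
$$\tfrac12\|Ce\|_0^2+\int_0^T\langle h_2,e\rangle\,dt+\tfrac\alpha2|e(0)|^2-\langle a,e(0)\rangle$$
over $e(0)\in H$, subject to $e_t+Le=h_1$. Its optimality system is (13). Parabolic regularity gives $p\in W$. Hence $e(0)=(a-p(0))/\alpha$ lies in $V$, and $e\in W$.

Now take any solution in $W^2$ and write
$$\theta=\theta_T,\qquad\delta=\|h_1\|_0+\|h_2\|_0+\|a\|,\qquad E^2=\|Ce\|_0^2+\alpha|e(0)|^2 .$$
Testing the first equation with $p$ and the second with $e$ gives

$$E^2=\int_0^T\big(\langle h_1,p\rangle-\langle h_2,e\rangle\big)dt+\langle a,e(0)\rangle .$$

Testing the first equation with $e$ and using (5) gives $\|e\|_0\lesssim E+\delta$. By (6), $\theta^{1/2}\|p\|_0\lesssim E+\delta$. Therefore $E^2\lesssim\theta^{-1/2}\delta(E+\delta)$, which yields
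$$E\lesssim\theta^{-1/2}\delta,\qquad\|e\|_0+\|p\|_0\lesssim\theta^{-1}\delta .$$
We apply (7) first to $p$, which also bounds $\|e(0)\|$, and then to $e$. With a structural constant $c_1\ge1$ this gives

$$\|e\|_X+\|p\|_X\le c_1\theta^{-1}\delta .\tag{14}$$

In particular, the solution is unique.

To localize in time we use an exponential weight, in the manner of Combes and Thomas [18]. Let $\rho(t)=\exp(-\eta|t-\tau|)$ with $\eta=\theta/(2c_1)$. The pair $(\rho e,\rho p)$ solves (13) with the data
$$(\rho h_1+\rho'e,\ \ \rho h_2-\rho'p,\ \ \rho(0)a).$$
Since $|\rho'|\le\eta\rho$, the terms containing $\rho'$ can be absorbed into the left-hand side of (14). Summing over unit intervals gives $\|\rho h_i\|_0\lesssim\eta^{-1/2}[h_i]$. Since $\rho\ge e^{-1/2}$ on $[\tau,\tau+1]$, taking the supremum over $\tau$ proves the claim. ∎

**Theorem 3.6 (Exactness below the coercivity threshold).** Under Assumptions 2.1 and 2.2 there is a structural constant $c_*>0$ with the following property. If

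$$\varepsilon\le c_*\theta_T^3,$$

then the reformulation is exact. Moreover, $\langle M(\hat w)v,v\rangle\ge\kappa\gamma\|v\|^2$ and
$$\sup_t\|\hat y(t)-y^\dagger(t)\|\lesssim\theta_T^{-3/2}\varepsilon .$$

*Proof.* With $y=y^\dagger+e$, the optimality system is (13) with

$$h_1=-g-B(e,e),\qquad h_2=-C^*\xi-2B^*(e,p),\qquad a=\alpha(y^{(b)}-y^\dagger(0)).$$

Let $(e_0,p_0)$ be the solution with the quadratic terms omitted. For $\zeta\in W$ with $\zeta(T)=0$, the pair $(e_0,p_0+\zeta)$ solves (13) with the data
$$(-g,\ \ L^*\zeta-C^*\xi-\zeta_t,\ \ a+\zeta(0)).$$
Lemma 3.5 and the infimum over $\zeta$ give
$$\delta_0:=[e_0]_X+[p_0]_X\lesssim\theta_T^{-3/2}\varepsilon .$$

By (3), $[B(u,v)]+[B^*(u,v)]\le2b[u]_X[v]_X$. The system therefore has the form
$$(e,p)=(e_0,p_0)+Q\big((e,p),(e,p)\big),$$
where $Q$ is bilinear with norm $\lesssim\theta_T^{-3/2}$ on $\big(C([0,T];V)\cap L^2(0,T;D(A))\big)^2$, normed by $[e]_X+[p]_X$. We have $\theta_T^{-3/2}\delta_0\lesssim c_*$. For small $c_*$, the right-hand side is thus a contraction of the ball of radius $2\delta_0$ into itself. Its fixed point lies in $W^2$ and satisfies the stated bound.

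It remains to check coercivity. By (4), (5) and $2\kappa\mu\le1$,

$$\langle M(\kappa y^\dagger)v,v\rangle=|Cv|^2+2\kappa\langle Lv,v\rangle\ge2\kappa\gamma\|v\|^2 .$$

Since $\hat w-\kappa y^\dagger=p+\kappa e$, replacing $\kappa y^\dagger$ by $\hat w$ changes this form by at most $2b\|p+\kappa e\|\|v\|^2$. For small $c_*$ this is at most $\kappa\gamma\|v\|^2$, and Lemma 3.4 applies. ∎

If $B=0$, then $Q=0$ and $M$ does not depend on $w$, so no smallness is needed. For a coercive linear model, (5) holds for every bounded $C$. This removes the requirement $C=I$ of [1].

### 3.3 Error estimates

**Theorem 3.7.** For $w\in W$ and a global minimizer $\hat y$ of $J$, put
$$\operatorname{err}(w)^2=(\alpha-\kappa)|\hat y(0)-U(w)|^2+\kappa|\hat y(T)-w(T)/\kappa|^2 .$$

(i) Under Assumption 2.1, $\operatorname{err}(w)^2\le2(J(y)-\mathcal D(w))$ for every admissible $y$.

(ii) Assume the hypotheses of Theorem 3.6. Let $w=\hat w+v$ with $4b\sup_t\|v(t)\|\le\kappa\gamma$. Then every $w_h\in W$ with $\mathcal D(w_h)\ge\mathcal D(w)$ satisfies
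$$\operatorname{err}(w_h)\lesssim\|v_t\|_0+\|A^{1/2}v\|_0 .$$

*Proof.* Part (i) follows from (10) and $J(\hat y)\le J(y)$.

In (ii), $M(w)$ is coercive with constant $\kappa\gamma/2$. By (12),
$$\varrho:=M(w)\hat y-r(w)=v_t-\mathcal A^*v-2B^*(\hat y,v).$$
Since $\sup_t\|\hat y\|\lesssim1$, we have $\|\varrho\|_{V^*}\lesssim|v_t|+\|v\|$. Completing the squares in (9) gives

$$J(\hat y)-\mathcal D(w)=\frac12\int_0^T\langle\varrho,M(w)^{-1}\varrho\rangle\,dt+\frac{|v(0)|^2}{2(\alpha-\kappa)}+\frac{|v(T)|^2}{2\kappa}\lesssim\|v_t\|_0^2+\|A^{1/2}v\|_0^2 .$$

Now apply (i) to $w_h$ with $y=\hat y$. ∎

Part (ii) applies to a maximizer of $\mathcal D$ over any trial space that contains $w$. Once that space approximates $\hat w$ well enough, the errors in the initial and final states are bounded by the approximation error. The constant depends on neither $T$ nor $\theta_T$.

## 4 Length of the assimilation window

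Gronwall's inequality gives only $\theta_T\gtrsim e^{-cT}$. Section 4.1 shows that the exponential rate is in fact zero. Section 4.2 shows that this is optimal, and Section 4.3 discusses particular models.

### 4.1 A subexponential threshold

Let Assumption 2.2 hold on every interval $[0,T]$ with the same constants, and put $P_n=\Phi(n+1,n)$. By (8), $P_n$ is a product of $2m$ operators, each equal to $A^{-1/2}$ times an operator of norm $\lesssim1$. Hölder's inequality for Schatten norms shows that $P_n$ has trace norm $\lesssim1$.

For an integer interval $\mathcal I=[i,j]$ with $i\ge1$, define the self-adjoint operator $G_{\mathcal I}$ on $H^{\mathcal I}$ by

$$\langle G_{\mathcal I}\,p,p\rangle=\sum_{n=i-1}^j|p_n-P_n^*p_{n+1}|^2,\qquad p_{i-1}=p_{j+1}=0 .$$

This is a discrete version of the form in (6). The operator is block tridiagonal, with diagonal blocks $G_{nn}=I+P_{n-1}P_{n-1}^*$. It differs from the identity by a trace class operator, so its Fredholm determinant is defined [19]. Put

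$$F(\mathcal I)=\log\det G_{\mathcal I},\qquad F(\emptyset)=0 .$$

The terms with $n\ge i$ form $|Zp|^2$, where $Z$ is block triangular with unit diagonal. Hence $G_{\mathcal I}\ge Z^*Z$ is invertible and $\det G_{\mathcal I}\ge1$.

A Schur complement of a positive operator is at most the corresponding diagonal block, and the determinant is monotone on positive operators. For disjoint adjacent intervals and a structural constant $c_2$, we therefore have

$$0\le F(\mathcal I\cup\mathcal I')\le F(\mathcal I)+F(\mathcal I'),\qquad F(\{n\})\le c_2 .\tag{15}$$

The next lemma says that $\theta_T$ can be exponentially small only if this subadditivity is far from an equality.

**Lemma 4.1 (Determinant bound).** For $1\le n\le N$ let
$$\Delta_{n,N}=F([1,n-1])+F(\{n\})+F([n+1,N])-F([1,N]).$$
Then
$$\theta_{N+1}^{-1}\lesssim N\exp\big(\max_n\Delta_{n,N}\big).$$

*Proof.* Write $G=G_{[1,N]}$. Deleting the $n$-th block row and column leaves $G_{[1,n-1]}\oplus G_{[n+1,N]}$. The Schur complement $S_n=((G^{-1})_{nn})^{-1}$ therefore satisfies
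$$\log\det S_n=F([1,N])-F([1,n-1])-F([n+1,N]),\qquad0<S_n\le G_{nn}.$$

The eigenvalues of $G_{nn}^{-1/2}S_nG_{nn}^{-1/2}$ lie in $(0,1]$ and have product $e^{-\Delta_{n,N}}$. Each of them is thus at least $e^{-\Delta_{n,N}}$. As $G_{nn}\ge I$, the block $(G^{-1})_{nn}$ has norm at most $e^{\Delta_{n,N}}$.

The norm of a positive block operator is at most the sum of the norms of its diagonal blocks. Hence

$$\sum_{n=1}^N|p_n|^2\le N\exp\big(\max_n\Delta_{n,N}\big)\langle Gp,p\rangle .\tag{16}$$

Now let $T=N+1$ and $p\in W$ with $p(T)=0$. Put $h=-p_t+L^*p$ and $p_n=p(n)$. Duhamel's formula on $[n,n+1]$ gives

$$|p_n-P_n^*p_{n+1}|\lesssim\|h\|_{L^2(n,n+1;H)},\qquad\sup_{[n,n+1]}|p|\lesssim|p_{n+1}|+\|h\|_{L^2(n,n+1;H)} .$$

The first bound gives $\langle Gp,p\rangle\lesssim\|h\|_0^2+|p(0)|^2$. The second gives $\|p\|_0^2\lesssim\sum_{n=1}^N|p_n|^2+\|h\|_0^2$. Together with (16), this proves the lemma. ∎

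**Theorem 4.2 (Long windows without hyperbolicity).** Let Assumption 2.1 hold. Let $(y^\dagger(t))_{t\ge0}$ be a stationary process whose paths satisfy Assumption 2.2 on every interval $[0,T]$, with fixed $R,\mu,\gamma$. Then, almost surely,

$$\lim_{T\to\infty}\frac1T\log\theta_T=0 .$$

Consequently, for almost every path and every $\beta>0$ there is $c_\beta>0$, depending on the path, with the following property. For all $T\ge1$ and all data with

$$\varepsilon\le c_\beta\,e^{-\beta T},$$

the reformulation is exact and $\sup_t\|\hat y(t)-y^\dagger(t)\|\le c_\beta^{-1}e^{\beta T/2}\varepsilon$.

*Proof.* Each $P_n$ is the same measurable function of the shifted path. By (15), $F$ is thus a stationary, nonnegative and integrable subadditive process. Let $\mathcal S$ be the $\sigma$-algebra of events invariant under the unit shift. Kingman's theorem [20] gives, almost surely,

$$\frac{F([1,N])}N\to\bar F:=\inf_{l\ge1}\frac1l\,\mathbb E\big(F([1,l])\,\big|\,\mathcal S\big).$$

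Fix $l$ and a residue class modulo $l$. Any interval $\mathcal I$ is the disjoint union of blocks $[j,j+l-1]$, with $j\in\mathcal I$ in that class, and at most $2l$ single points. We apply (15), average over the $l$ classes and use $F\ge0$. This gives

$$F(\mathcal I)\le\frac1l\sum_{j\in\mathcal I}F([j,j+l-1])+2lc_2 .$$

Applying this to $[1,n-1]$ and $[n+1,N]$ gives a bound that does not depend on $n$:

$$\max_n\Delta_{n,N}\le\frac1l\sum_{j=1}^NF([j,j+l-1])-F([1,N])+(4l+1)c_2 .$$

By Birkhoff's theorem,

$$\limsup_{N\to\infty}\frac1N\max_n\Delta_{n,N}\le\frac1l\,\mathbb E\big(F([1,l])\,\big|\,\mathcal S\big)-\bar F .$$

The infimum of the right-hand side over $l$ is zero. Lemma 4.1 and the monotonicity of $\theta_T\le1$ prove the first claim.

Since $\theta_T$ is positive and nonincreasing, it follows that $\inf_{T\ge1}e^{\beta T/3}\theta_T>0$. The second claim now follows from Theorem 3.6. ∎

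**Remark 4.3 (Comparison with the reduced cost).** Regard $J$ as a function of the initial state. Its Gauss–Newton Hessian along $y^\dagger$ is the form $\alpha|v|^2+\|C\Phi(\cdot,0)v\|_0^2$. By (5), this is at least $\kappa|\Phi(T,0)v|^2$. If the largest Lyapunov exponent is $\lambda>0$, the norm of the Hessian is therefore at least $e^{2\lambda T-o(T)}$. Along the same trajectory, $\theta_T^{-1}=e^{o(T)}$.

The individual observation errors need not be small if there are enough measurement times.

**Corollary 4.4 (Measurements with fixed variance).** Let Assumptions 2.1 and 2.2 hold, with $Y=\mathbb R^d$, $C^*Y\subset D(A)$ and $|Cy^\dagger_t|\le R$. Let $\tau=T/N$ and
$$y^{(d)}(t)=Cy^\dagger(i\tau)+\xi_i\qquad\text{for }i\tau\le t<(i+1)\tau,$$
where the $\xi_i$ are independent with law $\mathcal N(0,\sigma^2I)$. There is a structural constant $c>0$ such that, if
$$\tau+[g]+\|y^{(b)}-y^\dagger(0)\|\le c\,\theta_T^3,$$
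then the reformulation is exact with probability at least $1-2dN\exp\big(-c\,\theta_T^6/(\sigma^2\tau)\big)$.

*Proof.* Holding the true values constant between measurements contributes $\lesssim\tau$ to $\varepsilon$. Let $\tilde\xi$ be the step function with values $\xi_i$, and put $\Xi(t)=\int_t^Te^{t-s}\tilde\xi(s)\,ds$. Then $\tilde\xi+\Xi_t=\Xi$, so the choice $\zeta=C^*\Xi$ gives $[\tilde\xi]_*\lesssim\sup_t|\Xi(t)|$.

Between two nodes, $\Xi$ moves along a line segment, so the supremum is attained at a node. There each component is a centred Gaussian with variance at most $\sigma^2\tau/2$. A union bound and Theorem 3.6 finish the proof. ∎

In the setting of Theorem 4.2, and with background and model as accurate as the corollary requires, $N=e^{o(T)}$ measurement times thus suffice for any fixed $\sigma$.

### 4.2 Optimality of the threshold

Take $H=\mathbb R^3$, $y=(a,x,z)$, $A=C=I$, $K=-I$ and the model

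$$a'=f_1-x^2,\qquad x'=ax+z^2,\qquad z'=-xz .\tag{17}$$

Assumption 2.1 holds, and so does (5) for every bounded true state.

**Theorem 4.5 (No sublinear rate).** Let $\psi$ be nondecreasing with $\psi(T)/T\to0$. There are a bounded forcing $f_1$ and a bounded solution $y^\dagger$ of (17), jointly stationary and ergodic, such that the following holds almost surely. For arbitrarily large $T$ there are data with $\varepsilon\le e^{-\psi(T)}$ for which $J$ has at least two global minimizers and $\sup\mathcal D<\min J$.

*Proof.* The idea is to produce a long contraction of $x$, followed by an equally long expansion.

*Step 1: the true state.* We may assume $\psi(T)\ge\log T$. Choose integers $n_1\ge2$ and $n_{k+1}\ge2n_k$ such that
$$\ell^{(k)}:=k\,\psi(20n_k)\le2^{-k}n_k .$$
Let the $\ell_j$ be independent, equal to $\ell^{(k)}$ with probability $1/n_k$ and to $1$ otherwise. Their mean is at most $2$.

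Divide the time axis into consecutive blocks $[t_j,t_j+\pi\ell_j]$, using the stationary version of this renewal process. It is a suspension over a Bernoulli shift and hence ergodic. The blocks after the one containing $0$ are still independent with the given law. On the $j$-th block put
$$\varphi(t)=-\ell_j\sin^2\big((t-t_j)/\ell_j\big).$$
Then $|\varphi'|\le1$ and $|\varphi''|\le2$, and $y^\dagger=(\varphi',0,0)$ solves (17) with $f_1=\varphi''$.

*Step 2: the windows.* Consider the events that $\ell_j=\ell^{(k)}$ for some $j\in(n_{k-1},n_k]$. They are independent and have probability at least $1-e^{-1/2}$, so infinitely many of them occur.

For such a large $k$, take the first block in positive time with $\ell:=\ell_j\ge\ell^{(k)}$. Let $s$ be its midpoint and $T$ its right end. Then $-\ell\le\varphi\le0$ on $[0,T]$, and $\varphi(s)=-\ell$. The law of large numbers gives $T\le10n_k+\pi\ell$. Hence, as $k\to\infty$,
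$$\log T\le\psi(T)\le\max\{\ell/k,\ \psi(2\pi\ell)\}=o(\ell).$$

*Step 3: a nearby trajectory.* Let $(a,x,z)$ solve (17) with value $(\varphi'(s),0,e^{-3\ell/4})$ at time $s$. On any subinterval of $[0,T]$ that contains $s$ and on which $|x|\le e^{-\ell/3}$, we have
$$|a-\varphi'|\le Te^{-2\ell/3},\qquad z=(1+o(1))e^{-3\ell/4}.$$
On such an interval it follows that
$$x(t)=(1+o(1))\,e^{-3\ell/2}\int_s^te^{\varphi(t)-\varphi(r)}\,dr .$$
This gives $|x|\le2Te^{-\ell/2}<e^{-\ell/3}$. By continuation, these relations hold on all of $[0,T]$.

On the first and the last unit interval of the final block we have $\varphi\ge-1$. Within distance $1$ of $s$ we have $\varphi\le1-\ell$. Hence $x\le-e^{-3-\ell/2}$ on the first of these unit intervals, and $x\ge e^{-3-\ell/2}$ on the last.

*Step 4: the data.* Put $y^{(d)}=(a,x,0)$ and $y^{(b)}=y^{(d)}(0)$. Then $\varepsilon\lesssim e^{-\ell/3}$, so $\varepsilon\le e^{-\psi(T)}$ for large $k$. The trajectory $(a,x,z)$ has cost at most $(T+\alpha)e^{-3\ell/2}$.

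If the third component of a trajectory vanishes at time $0$, it vanishes identically. The second component then cannot change sign, and the cost is at least $\frac12e^{-6-\ell}$. For large $k$, such a trajectory is therefore not optimal.

A minimizer exists because $J$ is continuous and coercive in the initial state. The model and the data are invariant under $z\mapsto-z$, so there are two minimizers with different initial states. Applying (10) to both shows that $\min J-\mathcal D(w)$ is bounded below by a positive number independent of $w$. ∎

### 4.3 Examples

**Example 4.6 (Navier–Stokes equations).** Consider a smooth bounded planar domain, no-slip boundary conditions and a time-independent force in $H$. The global attractor is bounded in $D(A)$ [21]. A fixed finite number of modes or cell averages therefore gives (5) on the whole attractor, and Theorem 4.2 applies to each of its invariant probability measures.

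In three dimensions, the bound $|Ay^\dagger|\le R$ is an assumption. Under it, the minimizer in Theorem 4.2 is a strong solution and is unique among all Leray–Hopf solutions.

More information about the dynamics improves the threshold. Let $\Gamma\ge1$, and suppose that every $h$ admits a weak solution of $e_t+Le=h$ with $\|e\|_0+|e(0)|\le\Gamma\|h\|_0$. For $p$ as in (6), the choice $h=p$ gives
$$\|p\|_0^2=\int_0^T\langle e,-p_t+L^*p\rangle\,dt-\langle e(0),p(0)\rangle,$$
and hence

$$\theta_T\gtrsim\Gamma^{-2}.\tag{18}$$

**Example 4.7 (Hyperbolic trajectories).** Under Assumptions 2.1 and 2.2, suppose that $e_t+Le=0$ has an exponential dichotomy on $[0,\infty)$. Its Green function decays exponentially in $|t-s|$, so Young's inequality gives (18) with $\Gamma$ independent of $T$. A fixed positive data error is then admissible for all window lengths.

**Example 4.8 (The Lorenz attractor).** Consider the Lorenz system with parameters $10$, $28$, $8/3$, and observe only the first component. Every indefinite term of $\langle Lv,v\rangle$ contains the factor $v_1$, so (5) holds on the attractor.

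By [22, 23], the attractor carries a continuous invariant splitting $E^s\oplus E^{cu}$ into a line and a plane. Vectors in $E^s$ contract, and areas in $E^{cu}$ expand, at a uniform exponential rate $\nu>0$. The velocity lies in $E^{cu}$.

Let $y^\dagger$ be a nonconstant trajectory on the attractor. Put $u=y^\dagger_t$ and $s_T=\min_{[0,T]}|u|$. We claim that
$$\theta_T\ge c\,s_T^4\,T^{-2},$$
with $c>0$ independent of $T$ and of the trajectory.

For the $E^s$-component of $h$, solve forward from $e(0)=0$. This gives a bound independent of $T$. For the $E^{cu}$-component, solve backward from $e(T)=0$ and write $e=qu+e_\perp$ with $e_\perp\perp u$. Since $u_t+Lu=0$, the expansion of areas gives
$$|u|\,|e_\perp|=|u\times e|\le c'\int_t^Te^{-\nu(s-t)}|h(s)|\,ds .$$
Differentiating $\langle e_\perp,u\rangle=0$ gives
$$q'|u|^2=\langle h,u\rangle-\langle(L+L^*)e_\perp,u\rangle .$$
Thus $\|q'\|_{L^2(0,T)}\le c''s_T^{-2}\|h\|_0$. As $q(T)=0$, we may take for $\Gamma$ a constant multiple of $Ts_T^{-2}$, and (18) proves the claim.

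By Theorem 3.6, the reformulation is exact for data errors up to a constant times $s_T^{12}T^{-6}$. This threshold is polynomial in $T$ whenever the trajectory approaches the equilibrium at most polynomially fast.

## 5 Conclusion and outlook

The adjoint formulation of [1] extends to quadratic, energy-conserving models with finitely many sensors, where it becomes a concave problem. For bounded stationary true states and under condition (5), this problem almost surely yields the global 4D-var minimizer at a data accuracy of $e^{-o(T)}$, whatever the Lyapunov exponents. Theorem 4.5 shows that no better general rate exists, because the minimizer itself can cease to be unique.

The results have limits. Condition (5) can require far more sensors than observability alone would. The background has to be as accurate as the other data, and the exponent $3$ in Theorem 3.6 has not been optimized. We do not claim that $J$ is free of local minima, and we have not tested the method numerically. Natural next steps are to weaken (5) to a time average and to decide whether $\theta_T$ decays polynomially for the Navier–Stokes equations.

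## References

[1] C. Gräßle, J. Marquardt, A time adaptive optimal control approach for 4D-var data assimilation problems governed by parabolic PDEs, arXiv:2407.20866.

[2] P. Gauthier, Chaos and quadri-dimensional data assimilation: a study based on the Lorenz model, Tellus A 44 (1992).

[3] C. Pires, R. Vautard, O. Talagrand, On extending the limits of variational assimilation in nonlinear chaotic systems, Tellus A 48 (1996).

[4] W. Gong, M. Hinze, Z. Zhou, Space-time finite element approximation of parabolic optimal control problems, J. Numer. Math. 20 (2012).

[5] N. B. Frank, J. L. Pughe-Sanford, S. J. Grauer, Degree-of-freedom and optimization-dynamic effects on the observability of Kuramoto–Sivashinsky systems, arXiv:2511.13643.

[6] G. J. Hakim, J. S. Whitaker, B. Huang, S. Frolov, Long-window 4DVar for reanalysis using a differentiable weather model, arXiv:2608.11515.

[7] Q. Wang, R. Hu, P. Blonigan, Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations, J. Comput. Phys. 267 (2014).

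[8] B. de Leeuw, S. Dubinkina, J. Frank, A. Steyer, X. Tu, E. Van Vleck, Projected shadowing-based data assimilation, arXiv:1707.09264.

[9] Y. Brenier, The initial value problem for the Euler equations of incompressible fluids viewed as a concave maximization problem, Comm. Math. Phys. 364 (2018).

[10] A. Acharya, B. Stroffolini, A. Zarnescu, Variational dual solutions for incompressible fluids, arXiv:2409.04911.

[11] A. Acharya, J. Ginster, A convex variational principle for the necessary conditions of classical optimal control, arXiv:2502.15973.

[12] C. R. Doering, P. Constantin, Variational bounds on energy dissipation in incompressible flows: shear flow, Phys. Rev. E 49 (1994).

[13] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for semilinear optimal control problems, Comput. Optim. Appl. 65 (2016).

[14] D. Cifuentes, S. Agarwal, P. A. Parrilo, R. R. Thomas, On the local stability of semidefinite relaxations, Math. Program. 193 (2022).

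[15] A. Azouani, E. Olson, E. S. Titi, Continuous data assimilation using general interpolant observables, J. Nonlinear Sci. 24 (2014).

[16] D. Ruelle, Characteristic exponents and invariant manifolds in Hilbert space, Ann. of Math. 115 (1982).

[17] W. Craig, B. Simon, Subharmonicity of the Lyaponov index, Duke Math. J. 50 (1983).

[18] J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973).

[19] B. Simon, Trace Ideals and Their Applications, 2nd ed., AMS, 2005.

[20] J. F. C. Kingman, The ergodic theory of subadditive stochastic processes, J. Roy. Statist. Soc. B 30 (1968).

[21] J. C. Robinson, Infinite-Dimensional Dynamical Systems, Cambridge University Press, 2001.

[22] W. Tucker, A rigorous ODE solver and Smale's 14th problem, Found. Comput. Math. 2 (2002).

[23] C. A. Morales, M. J. Pacifico, E. R. Pujals, Robust transitive singular sets for 3-flows are partially hyperbolic attractors or repellers, Ann. of Math. 160 (2004).
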